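# Wasserstein Robust Market Making with Integer Order Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask what happens to entropy-regularized Wasserstein robust market making when the adversary must keep order counts integer. This correct restriction makes the calibrated policy worse by an unbounded factor. For every unbounded count distribution with a finite fourth moment, the regret decays more slowly than $1/n$, and we find its exact asymptotics. Removing either the entropy or the integer restriction restores the rate $1/n$. For power-law counts, the unbounded loss occurs exactly when the tail index exceeds three. We also determine the optimal radius: the Wasserstein profile has a half-normal limit above this threshold, and an explicit limit involving a stable law at and below it.

## 1 Introduction

A market maker earns the spread between her bid and ask quotes and bears the risk of the inventory she accumulates. Both depend on how many orders arrive. In the models of Ho and Stoll [10] and Avellaneda and Stoikov [1], arrivals follow a known Poisson law. Later work allows the law to be misspecified [6, 7].

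Fang and Israel [8] take a data-driven approach. They place a Wasserstein ball around the empirical law of each side's order flow and let the market maker randomize her quotes, with an entropy bonus. The radius is chosen so that, with prescribed confidence, the true optimal policy is optimal for some model in the balls. Their squared radius has order $1/n$ for $n$ observations.

Orders are counted, however, while the distributions in these balls live on the real line. Should the market maker restrict the balls to integer-valued distributions? At a fixed radius this only removes impossible models. But it also changes the radius needed for a given confidence level, and we show that the second effect dominates.

The reason is that an entropy-regularized policy identifies both the mean and the second moment of the flow. On the integers, correcting the mean by $u$ costs at least $|u|$, rather than $u^2$. The budget must therefore have order $n^{-1/2}$. The adversary then spends this budget on the busiest periods in the sample, where one extra order raises the second moment most.

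The radius rule and the Wasserstein profile are due to Blanchet, Kang and Murthy [4], and were applied to two moments in [3]. Blanchet, Murthy and Si [5] prove that calibrated robust decisions converge at rate $n^{-1/2}$ on $\mathbb R^m$. They extend their result on confidence regions to supports whose interior has full probability, which excludes counts. These limit theorems require square-integrable estimating functions, which here means a fourth moment. Our half-normal law is a lattice counterpart of the limit in [4] for transport of order one, where only Lipschitz directions contribute.

On countable spaces, Tameling, Sommerfeld and Munk [13] find the limit of $\sqrt n\,W_2^2$ between the empirical and true laws when $\sum_x x^2\sqrt{\mathbb P(X=x)}<\infty$. For power-law probabilities this requires a tail index above five. Their theorem anticipates the order $n^{-1/2}$ of our radius. We determine the limit of the moment profile for every tail index above two, and the resulting cost to the decision maker.

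## 2 Model Setup

Let $X^+,X^-\in\mathbb N=\{0,1,\dots\}$ be independent buy and sell order counts. The spreads $\epsilon=(\epsilon^+,\epsilon^-)$ lie in a compact rectangle $\mathcal E$ with nonempty interior. Given the mid-price $S$, inventory $q$ and penalty $\eta>0$, executed volumes $\Delta N^\pm$ earn
$$(S+\epsilon^+)\Delta N^+-(S-\epsilon^-)\Delta N^--\eta\,(q+\Delta N^+-\Delta N^-)^2 .$$
In [8], $\Delta N^\pm=h^\pm(\epsilon^\pm)X^\pm+f^\pm(\epsilon^\pm)$, once the standardization is absorbed into $f^\pm,h^\pm$. We also allow the *thinning model*, in which each order is filled independently with probability $p^\pm=e^{-\lambda\epsilon^\pm}$, where $\lambda>0$.

In both models the expected reward has the form
$$r(\epsilon,\theta)=r_0(\epsilon)+\theta\cdot g(\epsilon),\qquad \theta=(\alpha^+,\alpha^-,\beta^+,\beta^-,\alpha^+\alpha^-),\quad g=(a^+,a^-,-b^+,-b^-,b^0),$$
where $\alpha^\pm$ and $\beta^\pm$ are the first and second moments of $X^\pm$. We use the same formula for real-valued laws.

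- **Assumption 1 (Reward).** The functions $r_0,g$ are $C^2$. Each $b^\pm$ is positive and depends only on $\epsilon^\pm$. The components of $g$ and the constant $1$ are linearly independent.

The thinning model satisfies this assumption, since
$$a^\pm=p^\pm\big(\epsilon^\pm\pm(S-2\eta q)-\eta(1-p^\pm)\big),\qquad b^\pm=\eta(p^\pm)^2,\qquad b^0=2\eta p^+p^- .$$

- **Assumption 2 (Count Data).** Both counts have a law $\mathbb Q_0$ on $\mathbb N$ with unbounded support, mean $\alpha$, finite second moment $\beta$ and variance $\sigma^2$. We observe two independent i.i.d. samples of size $n$, with empirical laws $\widehat{\mathbb Q}_n^\pm$.

The market maker treats the two sides separately. We write $X$ for a variable with law $\mathbb Q_0$, and $\theta^*,\theta_n$ for the true and empirical values of $\theta$.

For a support $\Xi\in\{\mathbb N,\mathbb R\}$, define
$$\mathcal U^{\Xi,\pm}_{n,\delta}=\{\mathbb Q\text{ on }\Xi:\ W_2^2(\mathbb Q,\widehat{\mathbb Q}_n^\pm)\le\delta\}.$$
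As in the moment calculations of [8], the radius $\delta$ bounds the squared distance. Let $\Theta^\Xi_\delta$ be the set of vectors $\theta$ generated by pairs of laws from these balls.

For an entropy weight $\gamma>0$, a policy is a density $\pi$ on $\mathcal E$, with value
$$J(\pi,\theta)=\int_{\mathcal E}\pi(\epsilon)r(\epsilon,\theta)\,d\epsilon-\gamma\int_{\mathcal E}\pi\log\pi\,d\epsilon .$$
For $\gamma=0$, a policy is a deterministic quote and $J=r$. The robust policy is
$$\widehat\pi^\Xi_\delta\in\arg\max_\pi\ \inf_{\theta\in\Theta^\Xi_\delta}J(\pi,\theta).$$

Let $\pi^*$ maximize $J(\cdot,\theta^*)$. The confidence region $\Lambda^\Xi_\delta$ consists of the policies that are optimal for some $\theta\in\Theta^\Xi_\delta$. For a fixed $\chi\in(0,1)$, the optimal radius of [8] is
$$\delta_n^\Xi=\inf\{\delta:\ \mathbb P(\pi^*\in\Lambda^\Xi_\delta)\ge1-\chi\}.$$
We measure regret in the market maker's own objective:
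$$\operatorname{Reg}(\pi)=J(\pi^*,\theta^*)-J(\pi,\theta^*),\qquad \operatorname{Reg}_n^\Xi=\operatorname{Reg}\big(\widehat\pi^\Xi_{\delta_n^\Xi}\big).$$

One more assumption is needed only when $\gamma=0$.

- **Assumption 3 (Deterministic Quotes).** The function $r(\cdot,\theta^*)$ has a unique maximizer $\epsilon^*$, which is interior. At $\epsilon^*$ its Hessian is negative definite and $(b^\pm)'\ne0$.

In the thinning model with $\sigma^2\ge\alpha$, the reward is strongly concave in $(p^+,p^-)$. Assumption 3 then holds whenever the maximizer is interior.

## 3 Main Results

The regret is governed by the largest increase in the second moment that an integer adversary can buy:
$$\omega(\delta)=\sup\Big\{\int x^2\,d\mathbb Q-\beta:\ \mathbb Q\text{ on }\mathbb N,\ W_2^2(\mathbb Q,\mathbb Q_0)\le\delta\Big\}.$$
The supremum is attained by dilating $X$ and rounding to the nearest integer, and $\omega(\delta)/\delta\to\infty$ as $\delta\to0$ (Propositions 2 and 3).

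Let $Z$ be standard normal, and define $z_\chi$ by $\mathbb P(|Z|\le z_\chi)^2=1-\chi$.

**Theorem 1.** *Suppose that $\mathbb EX^4<\infty$.*

*(a) For every $\gamma>0$,*
$$\frac{\operatorname{Reg}_n^{\mathbb N}}{\omega(\sigma z_\chi/\sqrt n)^2}\ \xrightarrow{\ \mathbb P\ }\ \frac{\operatorname{Var}_{\pi^*}(b^++b^-)}{2\gamma}>0. \tag{1}$$
*In particular, $n\operatorname{Reg}_n^{\mathbb N}\to\infty$ in probability.*

*(b) No other covering radius improves this order. For $\gamma,\varepsilon>0$ there is $c>0$ such that, for large $n$ and with probability at least $1-\varepsilon$,*
$$\operatorname{Reg}(\widehat\pi^{\mathbb N}_\delta)\ge c\,\omega(n^{-1/2})^2\quad\text{for every }\delta\text{ with }\pi^*\in\Lambda^{\mathbb N}_\delta .$$

*(c) For $\gamma>0$, $\operatorname{Reg}_n^{\mathbb R}=O_{\mathbb P}(1/n)$. For $\gamma=0$, under Assumption 3, both $\operatorname{Reg}_n^{\mathbb R}$ and $\operatorname{Reg}_n^{\mathbb N}$ are $O_{\mathbb P}(1/n)$.*

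Thus the slowdown requires both entropy and integrality, and any fixed positive entropy weight produces it. A deterministic quote avoids it because its two first-order conditions can be met by adjusting only the second moments, which is cheap.

We next consider power-law tails,
$$\mathbb P(X>x)\sim\kappa x^{-\nu},\qquad \kappa>0,\ \nu>2. \tag{2}$$
We write $Y_n\asymp_{\mathbb P}y_n$ when $Y_n/y_n$ and its reciprocal are bounded in probability.

**Theorem 2.** *Suppose that (2) holds and $\gamma>0$.*

*(a) If $\nu>3$, then (1) holds, $\operatorname{Reg}_n^{\mathbb N}\asymp_{\mathbb P}n^{-1+1/\nu}$, and $\operatorname{Reg}_n^{\mathbb R}/\operatorname{Reg}_n^{\mathbb N}\to0$ in probability.*

*(b) If $\nu\le3$, then $\operatorname{Reg}_n^{\mathbb N}\asymp_{\mathbb P}n^{-2+4/\nu}$. If $\nu<4$, then $\operatorname{Reg}_n^{\mathbb R}\asymp_{\mathbb P}n^{-2+4/\nu}$.*

*Hence the integer restriction costs an unbounded factor if and only if $\nu>3$.*

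The table collects the orders for $\gamma>0$, including the radii found in Section 4.

| Order counts | $\delta_n^{\mathbb N}$ | $\operatorname{Reg}_n^{\mathbb N}$ | $\operatorname{Reg}_n^{\mathbb R}$ |
|---|---|---|---|
| Poisson | $n^{-1/2}$ | $n^{-1}(\log n/\log\log n)^2$ | $O_{\mathbb P}(n^{-1})$ |
| $\nu>4$ | $n^{-1/2}$ | $n^{-1+1/\nu}$ | $O_{\mathbb P}(n^{-1})$ |
| $3<\nu<4$ | $n^{-1/2}$ | $n^{-1+1/\nu}$ | $n^{-2+4/\nu}$ |
| $2<\nu\le3$ | $n^{-(\nu-2)/(\nu-1)}$ | $n^{-2+4/\nu}$ | $n^{-2+4/\nu}$ |

For comparison, Plerou et al. [11] report a tail index near $3.4$ for transaction counts. Their data are also serially dependent, which we do not model.

Appendix A contains the proofs of both theorems.

## 4 Choosing the Optimal Radius $\delta$

Fix one side, with empirical moments $\alpha_n,\beta_n$ and standard deviation $\sigma_n$. Put $U_n=\alpha-\alpha_n$ and $V_n=\beta-\beta_n$. The *integer Wasserstein profile* is
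$$\mathcal R_n=\min\Big\{W_2^2(\mathbb Q,\widehat{\mathbb Q}_n):\ \mathbb Q\text{ on }\mathbb N,\ \int x\,d\mathbb Q=\alpha,\ \int x^2d\mathbb Q=\beta\Big\}.$$
The minimum is attained (Proposition 6), and for $\gamma>0$ the optimal policy determines $\theta$ (Proposition 1). Therefore
$$\pi^*\in\Lambda_\delta^{\mathbb N}\iff\max(\mathcal R_n^+,\mathcal R_n^-)\le\delta .$$
So for every $\gamma>0$, the radius $\delta_n^{\mathbb N}$ is the $\sqrt{1-\chi}$-quantile of $\mathcal R_n$.

Under (2) with $\nu<4$, the stable central limit theorem gives $n^{1-2/\nu}V_n\Rightarrow T$, where $T$ is a centered stable variable of index $\nu/2$. Let $\zeta(s,w)=\sum_{j\ge0}(j+w)^{-s}$ and $\zeta(s)=\zeta(s,1)$. With $\operatorname{sgn}0=1$, define
$$G_\nu(u,v)=\sup_{0<w<1}\left\{(1-2w)\,u\operatorname{sgn}v+\frac{\big(\frac{\nu-1}{\nu}|v|\big)^{\nu/(\nu-1)}}{\big(2\kappa\,\zeta(\nu-1,w)\big)^{1/(\nu-1)}}\right\}.$$

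**Theorem 3.** *Let $\gamma>0$.*

*(a) If $\mathbb EX^4<\infty$, or if (2) holds with $\nu>3$, then $\mathcal R_n=|U_n|+o_{\mathbb P}(n^{-1/2})$. Consequently,*
$$\sqrt n\,\mathcal R_n\Rightarrow\sigma|Z|,\qquad \delta_n^{\mathbb N}\sim\sigma z_\chi/\sqrt n .$$

*(b) If (2) holds with $\nu=3$, then $\sqrt n\,\mathcal R_n\Rightarrow G_3(\sigma Z,T)$, with $Z$ and $T$ independent.*

*(c) If (2) holds with $2<\nu<3$, then*
$$n^{\frac{\nu-2}{\nu-1}}\,\mathcal R_n\Rightarrow G_\nu(0,T)=\frac{\big(\frac{\nu-1}{\nu}|T|\big)^{\nu/(\nu-1)}}{\big(2\kappa\,\zeta(\nu-1)\big)^{1/(\nu-1)}} .$$

*In (b) and (c), $n^{(\nu-2)/(\nu-1)}\delta_n^{\mathbb N}$ converges to the $\sqrt{1-\chi}$-quantile of the limit, which is positive.*

In case (a), the observable radius $\sigma_nz_\chi/\sqrt n$ has asymptotic coverage $1-\chi$. This holds even for $3<\nu<4$, where the empirical second moment has no Gaussian limit. The threshold is sharp, since $G_3(u,v)\ge|u|$, with strict inequality when $uv<0$.

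The real-valued calibration remains accurate when counts are very large relative to $\sqrt n$. The next theorem describes the transition. A star on a function denotes its convex conjugate.

**Theorem 4.** *Let $Y>0$ be unbounded with $\mathbb EY^4<\infty$. Suppose the $n$-th sample has the law of $\lfloor L_nY\rfloor$, where $L_n/\sqrt n\to\ell\in(0,\infty)$. Put*
$$\Psi(s,\tau)=\mathbb E\max_{k\in\mathbb Z}\{(s+2\tau Y)k-k^2\}.$$
*Then $\mathcal R_n\Rightarrow\Psi^*(\ell\mathbf Z)$, where $\mathbf Z$ is centered Gaussian with the covariance matrix of $(Y,Y^2)$. Moreover, for $z\in\mathbb R^2$,*
$$\lim_{\ell\to0}\frac{\Psi^*(\ell z)}{\ell}=|z_1|,\qquad \lim_{\ell\to\infty}\frac{\Psi^*(\ell z)}{\ell^2}=z_1^2+\frac{(z_2-2z_1\mathbb EY)^2}{4\operatorname{Var}Y}.$$

The last expression is the quadratic form that governs the real-valued profile. Theorems 3 and 4 are proved in Appendix B.

**Remark 1 (Irregular tails).** Without (2), no moment of order below four suffices in Theorem 3(a). Fix $2<m<4$. Put mass $x_j^{-m}$ at integers satisfying $x_1\ge2$ and $x_j\ge e^{x_{j-1}}$, and put the remaining mass at zero. All moments of order below $m$ are finite.

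For $n=\lfloor x_j^m\rfloor$, with probability tending to $1/e$, no observation exceeds $x_{j-1}\le\log n$. On that event,
$$(2x_{j-1}+1)\mathcal R_n\ge V_n\ge x_j^{2-m}-O_{\mathbb P}(n^{-1/2}\log^2n).$$
Since $x_j^{2-m}\sim n^{2/m-1}$, the sequence $\sqrt n\,\mathcal R_n$ is not tight.

**Remark 2 (A remedy).** One can keep both entropy and integrality by using the transport cost $|x^2-y^2|$. A ball of radius $\delta$ then changes each moment by at most $\delta$. Unit steps up and down from two fixed atoms $1\le x_0\le x_1-2$ produce moment changes that positively span $\mathbb R^2$. When $\mathbb EX^4<\infty$, the calibrated radius is therefore $O(n^{-1/2})$, and (4) below gives regret $O_{\mathbb P}(1/n)$.

## Appendix A: Proofs of Theorems 1 and 2

Sections A.1–A.3 are preparatory, and Appendix B relies only on them. Sections A.4 and A.5 use Theorem 3. We write $\mathbb E_n$ for expectation under an empirical law, including any auxiliary randomization.

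### A.1 Step 1: Reduction to Moments

For $\gamma>0$, define
$$\Phi(\theta)=\gamma\log\int_{\mathcal E}e^{r(\epsilon,\theta)/\gamma}d\epsilon,\qquad \pi_\theta=e^{(r(\cdot,\theta)-\Phi(\theta))/\gamma}.$$
Then $\nabla\Phi=\mathbb E_{\pi_\theta}g$ and $\nabla^2\Phi=\gamma^{-1}\operatorname{Cov}_{\pi_\theta}(g)$ are bounded. By Assumption 1, the Hessian is positive definite and $\partial\Phi/\partial\beta^\pm\le-\min b^\pm<0$.

The set $\Theta_\delta^\Xi$ need not be convex, so we work with its closed convex hull $\overline\Theta$, which is compact.

**Proposition 1.** *The density $\pi_\theta$ uniquely maximizes $J(\cdot,\theta)$, and $\theta\mapsto\pi_\theta$ is injective. The robust policy is $\pi_{\widehat\theta}$, where $\widehat\theta$ minimizes $\Phi$ on $\overline\Theta$. Moreover,*
$$\operatorname{Reg}(\pi_{\theta^*+w})=\int_0^1s\,w^\top\nabla^2\Phi(\theta^*+sw)\,w\,ds\ \ge\ c\min(1,|w|^2). \tag{3}$$

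*Proof.* We have $J(\pi,\theta)=\Phi(\theta)-\gamma\,\mathrm{KL}(\pi\|\pi_\theta)$, which gives the unique maximizer. Injectivity follows from linear independence.

Since $J$ is affine in $\theta$, its infima over $\Theta_\delta^\Xi$ and $\overline\Theta$ agree. First-order optimality gives, for $\theta\in\overline\Theta$,
$$J(\pi_{\widehat\theta},\theta)=\Phi(\widehat\theta)+\nabla\Phi(\widehat\theta)\cdot(\theta-\widehat\theta)\ge\Phi(\widehat\theta).$$
Every other policy has $J(\pi,\widehat\theta)<\Phi(\widehat\theta)$. This identifies the robust policy.

The regret of $\pi_{\theta^*+sw}$ is $\Phi(\theta^*)-\Phi(\theta^*+sw)+s\nabla\Phi(\theta^*+sw)\cdot w$. Differentiating in $s$ gives the identity in (3). Restricting the integral to $s|w|\le1$ gives the inequality. ∎

We also need an upper bound, valid for $\gamma>0$ and, under Assumption 3, for $\gamma=0$:
$$\operatorname{Reg}(\widehat\pi_\delta^\Xi)\le C\rho^2,\qquad \rho=\sup_{\theta\in\Theta_\delta^\Xi}|\theta-\theta^*|. \tag{4}$$
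For $\gamma>0$ it follows from (3). For $\gamma=0$, Assumption 3 and compactness give
$$r(\epsilon^*,\theta^*)-r(\epsilon,\theta^*)\ge c|\epsilon-\epsilon^*|^2\quad\text{on }\mathcal E. \tag{5}$$
The robust objective differs from $r(\cdot,\theta^*)$ by a $C\rho$-Lipschitz function. Its maximizer $\widehat\epsilon$ thus satisfies $c|\widehat\epsilon-\epsilon^*|^2\le\operatorname{Reg}(\widehat\epsilon)\le C\rho|\widehat\epsilon-\epsilon^*|$, which proves (4).

### A.2 Range of $\alpha^\pm$ and $\beta^\pm$

On $\mathbb R$, the ball contains a law with mean $m$ and standard deviation $s$ exactly when
$$(m-\alpha_n)^2+(s-\sigma_n)^2\le\delta. \tag{6}$$
This is Gelbrich's bound [9]. Necessity follows from Cauchy–Schwarz, and an affine map gives sufficiency when $\sigma_n>0$. The case $\sigma_n=0$ is immediate.

On $\mathbb N$, let $X$ temporarily have any law $\mu$ with $0<\mathbb EX^2<\infty$. Define $\omega_\mu$ as we defined $\omega$, with $\mu$ in place of $\mathbb Q_0$. The ball around $\mu$ consists of the laws of $X+K$, where $K\ge-X$ is an integer random variable with $\mathbb EK^2\le\delta$.

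A *rounding rule with slope* $t>0$ takes $K$ to be the integer nearest to $tX$, with ties rounded upward with a fixed probability.

**Proposition 2.** *Within the ball, the mean changes by at most $\delta$ and the second moment by at most $\omega_\mu(\delta)$ in absolute value. The function $\omega_\mu$ is concave and nondecreasing, with $\delta\le\omega_\mu(\delta)\le\delta+2\sqrt{\delta\,\mathbb EX^2}$.*

*Every rounding rule attains $\omega_\mu(\mathbb EK^2)$, and every $\delta>0$ equals $\mathbb EK^2$ for some rounding rule. Such a rule satisfies*
$$0\le K\le2tX\,\mathbf 1_{\{2tX\ge1\}},\qquad K^2\le2tXK\le3K^2. \tag{7}$$

*Proof.* The first claim follows from $|K|\le K^2$ and $|2XK+K^2|\le2X|K|+K^2$. Concavity follows by mixing couplings, and the upper bound follows from Cauchy–Schwarz.

If a rounding rule gives $K\ge1$, then $K/2\le tX\le3K/2$. This proves (7).

A rounding rule minimizes $k^2-2tXk$ over the integers. So if $\mathbb EK'^2\le\mathbb EK^2$, then
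$$2t\,\mathbb E[XK']\le2t\,\mathbb E[XK]+\mathbb EK'^2-\mathbb EK^2\le2t\,\mathbb E[XK].$$
Hence $K$ maximizes $\mathbb E[2XK'+K'^2]$ at its own budget.

Finally, $\mathbb EK^2$ increases from $0$ to $\infty$ with $t$. By dominated convergence, its left and right limits correspond to rounding ties down and up. Randomized ties fill the jumps. Since $K\ge0$, this also gives $\omega_\mu(\delta)\ge\delta$. ∎

In particular, $\omega_\mu(\delta')/\omega_\mu(\delta)$ always lies between $1$ and $\delta'/\delta$. We now return to $X\sim\mathbb Q_0$.

**Proposition 3.** *As $\delta\to0$, the slope $t$ of the rule with budget $\delta$ tends to zero, and $\omega(\delta)/\delta\to\infty$. For Poisson counts,*
$$\omega(\delta)\sim2\delta\,\frac{\log(1/\delta)}{\log\log(1/\delta)}.$$
*Under (2), with $B=2\kappa\,\zeta(\nu-1,\tfrac12)$,*
$$\delta\sim Bt^\nu,\qquad \omega(\delta)\sim\tfrac{\nu}{\nu-1}B^{1/\nu}\delta^{1-1/\nu}.$$

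*Proof.* Put $y=1/(2t)$. Since $\delta\ge\mathbb P(X>y)$ and the support is unbounded, $y\to\infty$. By (7), $\omega(\delta)\ge2y\delta$.

For Poisson counts and $y\ge1$, we have $\mathbb P(X>y)\le\delta\le\mathbb E[X^2;X\ge y]$. The logarithms of both bounds are asymptotic to $-y\log y$. Thus $y\sim\log(1/\delta)/\log\log(1/\delta)$. For any $\varepsilon>0$,
$$\mathbb E[2XK]\le2(1+\varepsilon)y\delta+2\,\mathbb E[X^2;X>(1+\varepsilon)y],$$
and the last term is $o(\delta)$. Hence $\omega(\delta)\sim2y\delta$.

Under (2), the event $\{K\ge j\}$ lies between $\{X>y_j\}$ and $\{X\ge y_j\}$, where $y_j=(j-\frac12)/t$. Also $\mathbb E[X;X>y]\sim\frac{\nu}{\nu-1}\kappa y^{1-\nu}$. The tail estimates hold uniformly in $j$ because $y_1\to\infty$. Therefore
$$\delta=\sum_{j\ge1}(2j-1)\mathbb P(K\ge j)\sim Bt^\nu,\qquad \mathbb E[2XK]=2\sum_{j\ge1}\mathbb E[X;K\ge j]\sim\tfrac{\nu}{\nu-1}Bt^{\nu-1}.\qquad∎$$

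### A.3 Sampling Error

We use the von Bahr–Esseen inequality [2]: independent centered variables satisfy $\mathbb E|\sum Y_i|^p\le2\sum\mathbb E|Y_i|^p$ for $1\le p\le2$.

**Proposition 4.** *Assume (2). Let $t_n\downarrow0$ with $nt_n^\nu\to\infty$, and suppose $0\le f_n(x)\le C(t_nx)^2\mathbf 1_{\{t_nx\ge c\}}$ for some $c>0$. Then $(\mathbb E_n-\mathbb E)f_n=o_{\mathbb P}(t_n^\nu)$. Monotonicity of $t_n$ is not needed.*

*Proof.* Take $1<p<\min(2,\nu/2)$. By (2), $\mathbb Ef_n^p=O(t_n^\nu)$. Hence
$$\mathbb E\big|t_n^{-\nu}(\mathbb E_n-\mathbb E)f_n\big|^p=O\big((nt_n^\nu)^{1-p}\big)\to0.\qquad∎$$

Write $\omega_n$ for $\omega_\mu$ with $\mu=\widehat{\mathbb Q}_n$.

**Proposition 5.** *Let $d_n\to0$. Assume either that $\mathbb EX^4<\infty$ and $\liminf\sqrt n\,\omega(d_n)>0$, or that (2) holds and $nd_n\to\infty$. Let $K$ be a rounding rule with budget $d_n$ under $\mathbb Q_0$. Then*
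$$\frac{\mathbb E_nK^2}{d_n},\qquad\frac{\mathbb E_n[2XK]}{\omega(d_n)},\qquad\frac{\omega_n(d_n)}{\omega(d_n)}$$
*all tend to $1$ in probability.*

*Proof.* By (7), both $K^2$ and $2tXK$ are bounded by $4t^2X^2\mathbf 1_{\{2tX\ge1\}}$ and have means in $[d_n,3d_n]$. We claim that their sampling errors are $o_{\mathbb P}(d_n)$.

In the first case, the errors are $O_{\mathbb P}(t^2/\sqrt n)$, whereas $d_n\ge t(\omega(d_n)-d_n)/3\ge ct/\sqrt n$ and $t\to0$. In the second case, $d_n\sim Bt^\nu$ and Proposition 4 applies.

Since $\mathbb E[2XK]=\omega(d_n)-d_n\sim\omega(d_n)$, the first two limits follow. The same rule is optimal for the empirical law at budget $\mathbb E_nK^2$, so
$$\omega_n(\mathbb E_nK^2)=\mathbb E_n[2XK+K^2].$$
The ratio bound after Proposition 2 now gives the third limit. ∎

For large $n$ this rule has $K\le X$, so it can also be subtracted. For $s\in[-1,1]$, let $\mathbb Q_{n,s}$ be obtained from $\widehat{\mathbb Q}_n$ by adding $\operatorname{sgn}(s)K$ with probability $|s|$. Its first two moments are continuous in $s$. With probability tending to one, its transport cost and its absolute change of mean are at most $2d_n$ for all $s$. Uniformly in $s$,
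$$\int x^2\,d\mathbb Q_{n,s}=\beta_n+\omega(d_n)\big(s+o_{\mathbb P}(1)\big). \tag{8}$$

Finally, under either hypothesis of Theorem 3(a), there are numbers $e_n$ with
$$|U_n|+|V_n|=O_{\mathbb P}(e_n),\qquad n^{-1/2}\le e_n=o\big(\omega(n^{-1/2})\big). \tag{9}$$
If $\mathbb EX^4<\infty$, take $e_n=n^{-1/2}$. If $3<\nu\le4$, choose
$$\frac{2\nu}{\nu+1}<p<\frac\nu2 ,$$
which is possible precisely because $\nu>3$. The von Bahr–Esseen inequality allows $e_n=n^{1/p-1}$. This is $o(n^{-(\nu-1)/(2\nu)})$, so Proposition 3 gives (9).

### A.4 Proof of Theorem 1

*(a)* For the integer balls, set
$$\theta^\uparrow_\delta=\theta_n+\big(0,0,\omega_n^+(\delta),\omega_n^-(\delta),0\big).$$
Let $\delta\to0$. By Proposition 2, every point of $\overline\Theta$ agrees with $\theta_\delta^\uparrow$ up to $O_{\mathbb P}(\delta)$ in coordinates 1, 2 and 5, and is no larger in coordinates 3 and 4. The rounding rules give a point $\theta'\in\Theta_\delta^{\mathbb N}$ with equality in coordinates 3 and 4.

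Now $\nabla\Phi(\widehat\theta)\cdot(\theta'-\widehat\theta)\ge0$. The gradient is bounded, and its third and fourth coordinates are uniformly negative. It follows that
$$\widehat\theta=\theta_\delta^\uparrow+O_{\mathbb P}(\delta). \tag{10}$$

By Theorem 3(a), $\delta_n^{\mathbb N}\sim\sigma z_\chi/\sqrt n$. Put $\mathbf e=(0,0,1,1,0)$. Proposition 5, (9) and (10) give
$$\widehat\theta-\theta^*=\omega(\sigma z_\chi/\sqrt n)\,\big(\mathbf e+o_{\mathbb P}(1)\big).$$
Substitution in (3) proves (1), because $\mathbf e^\top\nabla^2\Phi(\theta^*)\mathbf e=\gamma^{-1}\operatorname{Var}_{\pi^*}(b^++b^-)$.

*(b)* Choose $\tau\in(0,1)$ so that $|U_n^+|\ge\tau/\sqrt n$ with probability at least $1-\varepsilon/2$ for large $n$. On this event, every covering radius satisfies $\delta\ge\tau/\sqrt n$. All the corresponding sets $\Theta_\delta^{\mathbb N}$ contain the point $\theta'$ constructed above at radius $\tau/\sqrt n$. This point equals $\theta^*+\omega(\tau/\sqrt n)(\mathbf e+o_{\mathbb P}(1))$.

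Outside a further event of vanishing probability, all covering radii therefore satisfy
$$\Phi(\widehat\theta)\le\Phi(\theta')\le\Phi(\theta^*)-c\,\omega(\tau/\sqrt n).$$
Since $\Phi$ is Lipschitz, $|\widehat\theta-\theta^*|\ge c'\tau\,\omega(n^{-1/2})$. The inequality in (3) finishes the proof.

*(c)* Matching both moments on each side ensures coverage for any $\gamma\ge0$. By (6) and (9), $\delta_n^{\mathbb R}=O(e_n^2)$, and then $\rho=O_{\mathbb P}(e_n)$ in (4). Thus
$$\operatorname{Reg}_n^{\mathbb R}=O_{\mathbb P}(e_n^2), \tag{11}$$
which proves the real-valued statements.

It remains to treat $\gamma=0$ on $\mathbb N$. Fix $M>0$ and choose $d_n$ with $\omega(d_n)=M/\sqrt n$. By Proposition 3, $d_n=o(n^{-1/2})$. Use the laws $\mathbb Q_{n,s^\pm}$ on the two sides. By (8), their moment vector satisfies, uniformly on $[-1,1]^2$,
$$\theta(s)=\theta_n+Mn^{-1/2}(0,0,s^+,s^-,0)+o_{\mathbb P}(n^{-1/2}).$$
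Since $\nabla_\epsilon r(\epsilon^*,\theta^*)=0$,
$$\sqrt n\,\partial_{\epsilon^\pm}r(\epsilon^*,\theta(s))=\xi_n^\pm-M(b^\pm)'(\epsilon^{*,\pm})\,s^\pm+o_{\mathbb P}(1),$$
where $\xi_n^\pm=\sqrt n(\theta_n-\theta^*)\cdot\partial_{\epsilon^\pm}g(\epsilon^*)$ is tight and does not depend on $M$.

Take $M$ large. For large $n$, with probability at least $1-\chi/2$, each derivative has opposite signs on its two faces $s^\pm=1$ and $s^\pm=-1$. The Poincaré–Miranda theorem, which is the intermediate value theorem on a square, gives an $s$ at which both derivatives vanish.

For this $s$, the difference $r(\cdot,\theta(s))-r(\cdot,\theta^*)$ has zero gradient at $\epsilon^*$, and its Hessian is uniformly $o_{\mathbb P}(1)$. By (5), $\epsilon^*$ maximizes $r(\cdot,\theta(s))$ outside an event of vanishing probability. Hence $\delta_n^{\mathbb N}\le2d_n$ for large $n$.

Since $\omega_n(2d_n)\le2\omega_n(d_n)=O_{\mathbb P}(n^{-1/2})$, Proposition 2 and (4) give $\operatorname{Reg}_n^{\mathbb N}=O_{\mathbb P}(1/n)$. ∎

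### A.5 Proof of Theorem 2

For $\nu>3$, the proofs of (1) and (11) apply unchanged. Proposition 3 and (9) then give (a).

Let $\nu<4$ and $v_n=n^{2/\nu-1}$. Then
$$(\theta_n-\theta^*)/v_n\Rightarrow-(0,0,T^+,T^-,0),$$
where $T^\pm$ are independent copies of $T$. It suffices to show that $(\widehat\theta-\theta_n)/v_n$ converges in probability to a constant vector. Indeed, $T$ has a density, so $(\widehat\theta-\theta^*)/v_n$ then has an almost surely nonzero limit, and (3) gives regret $\asymp_{\mathbb P}v_n^2$.

On $\mathbb N$ with $\nu\le3$, Theorem 3 gives $\delta_n^{\mathbb N}\sim c\,v_n^{\nu/(\nu-1)}$. Thus $\delta_n^{\mathbb N}=o(v_n)$, $n\delta_n^{\mathbb N}\to\infty$ and $\omega(\delta_n^{\mathbb N})\sim c'v_n$. Proposition 5 and (10) give the constant limit $c'\mathbf e$.

On $\mathbb R$, (6) shows that the profile divided by $v_n^2$ converges in law to $T^2/(4\sigma^2)$. Hence $\delta_n^{\mathbb R}\sim c\,v_n^2$. By (6) again, $(\overline\Theta-\theta_n)/\sqrt{\delta_n^{\mathbb R}}$ converges in probability, in Hausdorff distance, to the set of vectors
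$$\big(m^+,\ m^-,\ 2\alpha m^++2\sigma s^+,\ 2\alpha m^-+2\sigma s^-,\ \alpha(m^++m^-)\big),\qquad (m^\pm)^2+(s^\pm)^2\le1 .$$
The linear functional $\nabla\Phi(\theta^*)$ has a nonzero coefficient on each $s^\pm$, so it has a unique minimizer on this set. The point $\widehat\theta$ minimizes the functional $\nabla\Phi(\widehat\theta)$ on $\overline\Theta$, and $\nabla\Phi(\widehat\theta)\to\nabla\Phi(\theta^*)$ in probability. The rescaled point therefore converges to that unique minimizer. ∎

## Appendix B: Proofs of Theorems 3 and 4

### B.1 Duality for the Profile

We follow the strategy of [4], which is to dualize the profile and rescale the multipliers. Define
$$\phi(x;s,t)=\sup_{k\in\mathbb Z,\ k\ge-x}\{(s+2tx)k-(1-t)k^2\}\ \ge0 .$$

**Proposition 6.** *The minimum defining $\mathcal R_n$ is attained, and*
$$\mathcal R_n=\sup_{s,t\in\mathbb R}\{sU_n+tV_n-\mathbb E_n\phi(X;s,t)\}. \tag{12}$$

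*Proof.* A feasible coupling $(X,Y)$ has cost $\beta+\beta_n-2\mathbb E[XY]$, and $X$ is bounded. Along a minimizing sequence the couplings are tight and $Y$ is uniformly integrable. A weak limit thus has the optimal value of $\mathbb E[XY]$, with $\mathbb EY=\alpha>0$ and $\mathbb EY^2\le\beta$.

Multiply $Y$ by an independent $\mathbb N$-valued variable with mean $1$ and second moment $\beta/\mathbb EY^2$. Such a variable exists on $\{0,1,m\}$ for large $m$. This restores the second moment while preserving $\mathbb EY$ and $\mathbb E[XY]$, so the minimum is attained.

The least cost of changing the two moments by $(u,v)$ is a nonnegative convex function of $(u,v)$. Maximizing separately at each observation shows that its conjugate is $\mathbb E_n\phi$. The cost is finite near $(U_n,V_n)$, as one sees by perturbing the masses of three atoms of $\mathbb Q_0$. It therefore equals its biconjugate there, which is (12). ∎

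**Proposition 7.** *Let $D_n$ be random, and $D$ deterministic, proper lower semicontinuous convex functions on $\mathbb R^2$. Suppose the domain of $D$ has nonempty interior, $D^*$ is finite, and $D_n\to D$ in probability at each point of a dense set. If $\xi_n\Rightarrow\xi$, then $D_n^*(\xi_n)\Rightarrow D^*(\xi)$.*

*Proof.* We use two facts about such convex functions. When the domain of the limit has nonempty interior, convergence on a dense set is equivalent to epi-convergence, and implies uniform convergence on compact subsets of that interior [12, Theorem 7.17]. Also, conjugation preserves epi-convergence [12, Theorem 11.34].

Every subsequence has a further subsequence along which $D_n\to D$ almost surely on a countable dense set. Along it, $D_n^*\to D^*$ locally uniformly. So this convergence holds in probability along the full sequence. Tightness of $\xi_n$ and continuity of $D^*$ finish the proof. ∎

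### B.2 Proof of Theorem 3

*(a)* Proposition 2 gives $\mathcal R_n\ge|U_n|$.

For the upper bound, fix $\tau\in(0,1)$ and take the laws $\mathbb Q_{n,s}$ with $d_n=\tau/\sqrt n$. Fix an atom $x_0\ge1$ of $\mathbb Q_0$. For large $n$ the rounding rule does not move observations at $x_0$, whose empirical mass converges to a positive number.

Correct the mean of $\mathbb Q_{n,s}$ to $\alpha$ by moving some of that mass one step up or down. With probability tending to one, the mass required is at most $|U_n|+2d_n$ and is available for every $s$. The correction is continuous in $s$ and changes the second moment by $O_{\mathbb P}(n^{-1/2})$.

By (8) and (9), the corrected second moment is $\beta+\omega(d_n)(s+o_{\mathbb P}(1))$, uniformly in $s$. With probability tending to one, it therefore equals $\beta$ for some $s\in[-1,1]$. The total cost is at most $|U_n|+4\tau/\sqrt n$. Since $\tau$ is arbitrary, (a) follows.

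*(b) and (c).* Put $v_n=n^{2/\nu-1}$ and $t_n=v_n^{1/(\nu-1)}$. Then $t_n^\nu=n^{-(\nu-2)/(\nu-1)}$ and $nt_n^\nu\to\infty$. By (12),
$$t_n^{-\nu}\mathcal R_n=D_n^*\big(U_n/t_n^\nu,\ V_n/v_n\big),\qquad D_n(s,\tau)=t_n^{-\nu}\,\mathbb E_n\phi(X;s,\tau t_n).$$

We first find the limit of $D_n$. If $|s|>1$, a unit step at a fixed atom $x_0\ge1$ gives $\phi(x_0;s,\tau t_n)\ge|s|-1-o(1)$, so $D_n\to\infty$ in probability. If $|s|<1$ and $\tau=0$, then $D_n=0$.

Let $|s|<1$ and $\tau\ne0$, and write $t=\tau t_n$ and $z=s+2tx$. For $t<1$, summing successive increments gives
$$\max_{k\in\mathbb Z}\{zk-(1-t)k^2\}=\sum_{j\ge1}\big(|z|-(1-t)(2j-1)\big)_+ .$$
This maximum is at most $z^2/(4(1-t))$, and every maximizer has $|k|\le|z|/(1-t)$.

For large $n$, the maximum vanishes unless $|t|x\ge(1-|s|)/4$ and $z$ has the sign of $\tau$. In that case $|z|\le C|t|x$, so the constraint $k\ge-x$ is inactive. Thus Proposition 4 applies to $\phi$, and
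$$\mathbb E\phi(X;s,t)=2|t|\sum_{j\ge1}\mathbb E(X-y_j)_+,\qquad y_j=\frac{(1-t)(2j-1)-s\operatorname{sgn}\tau}{2|t|}.$$
By (2), $\mathbb E(X-y)_+\sim\kappa y^{1-\nu}/(\nu-1)$. Also $|t|y_j\sim j-(1+s\operatorname{sgn}\tau)/2$, uniformly in $j$. We conclude that
$$D_n(s,\tau)\xrightarrow{\ \mathbb P\ }D(s,\tau)=\frac{2\kappa}{\nu-1}\,|\tau|^\nu\,\zeta\Big(\nu-1,\frac{1-s\operatorname{sgn}\tau}{2}\Big).$$

The function $D$ is convex on $|s|<1$, being a limit of convex functions. Extend it by its lower semicontinuous hull, which is infinite for $|s|>1$. Since $D\ge c|\tau|^\nu$, its conjugate is finite.

To compute $D^*(u,v)$, we may take $\tau$ to have the sign of $v$. Put $w=(1-s\operatorname{sgn}v)/2$. The maximum over $\tau$ occurs at
$$|\tau|^{\nu-1}=\frac{(\nu-1)|v|}{2\nu\kappa\,\zeta(\nu-1,w)},$$
and substitution gives $D^*=G_\nu$.

For $\nu<3$, we have $U_n/t_n^\nu\to0$ in probability. Proposition 7 gives (c), where the supremum over $w$ is approached as $w\to1$.

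For $\nu=3$, the two arguments of $D_n^*$ converge separately to $\sigma Z$ and $T$. Any joint subsequential limit is infinitely divisible. Its Gaussian part is carried by the first axis and its Lévy measure by the second, so its coordinates are independent. Proposition 7 gives (b).

Finally, $(Z,T)$ has full support, and $G_\nu$ is continuous and positive when $v\ne0$. Each limit is therefore almost surely positive and has an interval as its support. Its quantiles at levels in $(0,1)$ are unique and positive, which proves the convergence of the radii. ∎

### B.3 Proof of Theorem 4

By (12), $\mathcal R_n=D_n^*(U_n,V_n/L_n)$, where now $D_n(s,\tau)=\mathbb E_n\phi(X;s,\tau/L_n)$. For each $y>0$,
$$\phi(\lfloor L_ny\rfloor;s,\tau/L_n)\to\max_{k\in\mathbb Z}\{(s+2\tau y)k-k^2\},$$
and for large $n$ the left side is at most $C(1+y^2)$. Dominated convergence and Chebyshev's inequality give $D_n\to\Psi$ pointwise in probability.

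Since $\max_k(zk-k^2)=z^2/4-\operatorname{dist}(z/2,\mathbb Z)^2$,
$$H-\tfrac14\le\Psi\le H,\qquad H(s,\tau)=\tfrac14(s+2\tau\,\mathbb EY)^2+\tau^2\operatorname{Var}Y. \tag{13}$$
In particular, $\Psi^*$ is finite. The pair $(X/L_n,X^2/L_n^2)$ converges to $(Y,Y^2)$ in $L^2$, so $(U_n,V_n/L_n)\Rightarrow\ell\mathbf Z$. Proposition 7 gives the limit law.

By (13), $\ell^2H^*(z)\le\Psi^*(\ell z)\le\ell^2H^*(z)+\frac14$. Computing $H^*$ gives the limit as $\ell\to\infty$.

As $\ell\to0$, continuity and quadratic growth of $\Psi\ge0$ give
$$\frac{\Psi^*(\ell z)}{\ell}=\sup_{s,\tau}\Big\{sz_1+\tau z_2-\frac{\Psi(s,\tau)}{\ell}\Big\}\longrightarrow\max_{\Psi(s,\tau)=0}(sz_1+\tau z_2).$$
Now $\Psi(s,\tau)=0$ exactly when $|s+2\tau Y|\le1$ almost surely. Because $Y$ is unbounded, this means $\tau=0$ and $|s|\le1$. The limit is therefore $|z_1|$. ∎
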